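# Critical and optimal depths of noisy Hankel models for marginally stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hankel model built from noisy data is self-consistent if replaying the recorded input through it recovers the noise-free output. We determine how much depth this requires. We consider minimal single-input single-output systems started at rest, with white Gaussian input and output noise, $N$ samples, and depths $L\to\infty$ with $L\le N^{1-\epsilon}$. All such depths work for a stable system, and none works for an exponentially unstable one. For a marginally stable system, let $d$ be the largest multiplicity of a pole on the unit circle. The critical depth is $N^{1/4}$ if $d=1$ and $N^{(2d-2)/(2d-1)}$ if $d\ge2$. The optimal depth has order $N^{1-1/(2d)}$, with mean squared error of order $N^{-1/(2d)}$. On a dyadic grid of polynomial depths that covers the optimum, a penalized self-consistency test attains this rate from the data alone. Akaike's criterion instead selects a depth of order $\sqrt N$, where the rollout error diverges if $d\ge2$.

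## 1 Introduction

We study the Hankel matrices $H_L(u)=(u_{i+j})$ and $H_L(y)=(y_{i+j})$, with $0\le i<L$ and $0\le j\le N-L$, generated by the system
$$x_{t+1}=Ax_t+Bu_t,\qquad \hat y_t=Cx_t,\qquad y_t=\hat y_t+\omega_t,\qquad x_0=0 .$$
Without the noise $\omega$, Willems' fundamental lemma turns these matrices into an exact simulator (Willems et al., 2005; Markovsky and Rapisarda, 2008).

Lawrence et al. (2024) proposed testing the noisy simulator by feeding it the recorded input. Writing $\tilde y$ for the resulting output, the error is
$$\operatorname{MSE}(L)=\frac1N\sum_{t=0}^N(\tilde y_t-\hat y_t)^2 .$$
We call the model *self-consistent* if this error tends to zero in probability. They observed that increasing $L$ reduces the error sharply, and they used the test to choose a depth. Their theorem concerns singular values at a fixed depth. It leaves open how much depth is needed and whether the test finds a good one.

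We answer both questions in the setting of Section 2. The answer is governed by poles on the unit circle, which occur in integrating processes and undamped mechanical systems. For a stable system, logarithmic depth gives an error of order $(\log N)/N$. A double integrator, by contrast, needs depth much larger than $N^{2/3}$ before its error tends to zero at all. Akaike's one-step criterion misses this requirement, while a penalized rollout test detects it.

The closest analyses are those of high-order ARX models. Ljung and Wahlberg (1992) treat stable systems, and Galrinho et al. (2017) allow unstable poles off the unit circle. Simchowitz et al. (2019) allow poles on the circle, but estimate finitely many Markov parameters. These results do not determine the error of a rollout as long as the dataset for a marginally stable system. Section 4 discusses further work.

## 2 Background

**Notation.** The spectral radius is $\rho$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $V\lesssim_P V'$ if $V/V'$ is bounded in probability, and $V\asymp_P V'$ if this holds in both directions. Signals are identified with power series in the delay $z$. Thus $\hat y=Gu$, where $G(z)=\sum_{k\ge1}CA^{k-1}Bz^k$.

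**Standing assumptions.** The system is fixed, single-input single-output, controllable and observable. The variables $u_t\sim\mathcal N(0,1)$ and $\omega_t\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$. A deterministic sequence of depths is *admissible* if $L\to\infty$ and $L\le N^{1-\epsilon}$ for some fixed $\epsilon>0$.

We call the system marginally stable if $\rho(A)=1$; repeated poles are allowed. Let $\mathcal Z$ be the set of poles of $G$ on the unit circle, $d_\zeta$ the multiplicity of $\zeta\in\mathcal Z$, and $d=\max_\zeta d_\zeta$.

**Data-driven rollouts.** We use Algorithm 1 of Lawrence et al. (2024), started from the zero trajectory as in their experiments. Given the last $L$ inputs $\bar u$ and simulated outputs $\bar y$, the next output is
$$[y_L\ \cdots\ y_N]\begin{bmatrix}H_L(u)\\ H_L(y)\end{bmatrix}^{+}\begin{bmatrix}\bar u\\ \bar y\end{bmatrix}.$$
The proofs show that the stacked matrix has full row rank with probability tending to one. In that case $p\tilde y=qu$, where $p=1+\sum_{i=1}^Lp_iz^i$ and $q=\sum_{i=1}^Lq_iz^i$ minimize $\sum_{t=L}^Ne_t^2$ for the residual $e=py-qu$.

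**Tools for analysis.** We use Wick's formula and Gaussian hypercontractivity: for polynomials of bounded degree in Gaussian variables, each $L^r$ norm is at most a constant times the $L^2$ norm (Janson, 1997). We also use Donsker's theorem and Bernstein's inequality for polynomials.

## 3 Main results

### 3.1 Rollout error as a function of depth

**Theorem 1.** *Under the standing assumptions, let $L$ be admissible.*

*(a) If $\rho(A)<1$, then $\operatorname{MSE}(L)\asymp_P L/N+\|A^L\|^2$.*

*(b) If $\rho(A)=1$, then*
$$\frac LN+\frac{N^{2d-2}}{L^{2d-1}}+\frac{N^{2d-1}}{L^{4d}}\ \lesssim_P\ \operatorname{MSE}(L)\ \lesssim_P\ \frac LN+\frac{N^{2d-2}}{L^{2d-1}}+\frac{N^{2d-1}}{L^{2d+2}} .$$
*The two sides have the same order if $d=1$ or $L\ge N^{1/3}$.*

*(c) If $\rho(A)>1$, then $\operatorname{MSE}(L)\gtrsim_P\rho(A)^{2N}N^{-4}$.*

Part (a) is the familiar bias–variance law and is included for comparison. Part (b) is the main result. Comparing its terms gives the following.

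**Corollary.** *Let $\rho(A)=1$ and let $L$ be admissible. The model is self-consistent if and only if*
$$\frac{L}{N^{1/4}}\to\infty\quad(d=1),\qquad\qquad \frac{L}{N^{(2d-2)/(2d-1)}}\to\infty\quad(d\ge2).$$
*Moreover, $\operatorname{MSE}(L)\gtrsim_P N^{-1/(2d)}$, and this order is attained exactly when $L\asymp N^{1-1/(2d)}$.*

### 3.2 Why depth helps

The proofs follow the conclusion; here is the idea. The rollout error is $-(D/p)u$, where $D=pG-q$.

The growing output forces $p$ to nearly vanish at each $\zeta\in\mathcal Z$. The noise favors small coefficients, so least squares spreads this constraint over all $L$ lags. As a result, $|p(z)|$ behaves like $(L|z-\zeta|)^d$ near a pole of multiplicity $d$.

A rollout of length $N$ resolves distances $|z-\zeta|$ down to $1/N$. It therefore amplifies errors at that frequency by $(N/L)^d$. The error being amplified has a random part of size $\sqrt{L/N}$ and a bias of size at most $1/L$. These produce the last two terms in Theorem 1(b). Depth reduces the amplification, at the usual variance cost $L/N$.

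### 3.3 Choosing the depth from data

Neither $d$ nor $\hat y$ is observed. We compare two computable criteria:
$$S(L)=\Big(1+\frac{2L}N\Big)\sum_{t=0}^N(\tilde y_t-y_t)^2,\qquad \operatorname{AIC}(L)=\log\frac{\sum_{t=L}^Ne_t^2}{N-L+1}+\frac{4L}N .$$
The first is the self-consistency test with a correction in the style of Mallows (1973). The second is the criterion of Akaike (1974) for $2L$ parameters.

**Theorem 2.** *Under the standing assumptions, let $\rho(A)=1$ and $0<\epsilon<1/(2d)$. Let $\mathcal L$ be the set of powers of two in $[N^\epsilon,N^{1-\epsilon}]$.*

*(a) If $\hat L$ minimizes $S$ over $\mathcal L$, then*
$$\frac{\operatorname{MSE}(\hat L)}{\min_{L\in\mathcal L}\operatorname{MSE}(L)}\to1\ \text{ in probability},\qquad \operatorname{MSE}(\hat L)\lesssim_PN^{-1/(2d)} .$$

*(b) If $\check L$ minimizes $\operatorname{AIC}$ over $\mathcal L$, then $\check L\asymp_P\sqrt N$ and $\operatorname{MSE}(\check L)\asymp_PN^{d-3/2}$.*

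## 4 More related work

Autoregressions of growing order go back to Berk (1974), and Shibata (1980) proved the efficiency of AIC-type selection for one-step prediction. Onatski and Uhlig (2012) showed that the roots of such fits equidistribute on the unit circle. A rollout requires finer information about the few roots near $\mathcal Z$.

Tsiamis and Pappas (2023) predict marginally stable systems one step ahead with logarithmic memory, assuming a stable Kalman predictor. That assumption fails when the only noise is measurement noise. The relevant filter is then related to the prediction of a non-invertible moving average (Ibragimov and Solev, 1968; Poskitt, 2007).

Several ingredients of our proof are borrowed. The normalization of marginal and explosive modes follows Chan and Wei (1988) and Lai and Wei (1983). Separating a filter from its value at a unit root is the device of Phillips and Solo (1992). The zero-location argument in Lemma 3 adapts a classical one for orthogonal polynomials (Simon, 2005).

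## 5 Examples

The following orders are consequences of the theorems.

| System | Critical depth | Optimal depth | Optimal MSE | MSE at the AIC depth |
|---|---|---|---|---|
| Integrator or undamped oscillator | $N^{1/4}$ | $N^{1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| Double integrator | $N^{2/3}$ | $N^{3/4}$ | $N^{-1/4}$ | $N^{1/2}$ |
| Triple integrator | $N^{4/5}$ | $N^{5/6}$ | $N^{-1/6}$ | $N^{3/2}$ |

Adding stable poles changes none of these exponents.

## 6 Conclusion

Within the admissible range, a noisy Hankel model of a marginally stable system must have polynomial depth to reproduce its own noise-free output. The exponent depends only on the largest pole multiplicity on the unit circle. A penalized rollout test finds a depth with the optimal error rate.

We have not treated bounded depths, depths of order $N^{1-o(1)}$, several outputs, or process noise. For $d\ge2$ and $L\ll N^{1/3}$, we prove that the error diverges but do not determine its exact order.

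## Proof of Theorem 1

Dividing $y$ by $\sigma$, we may assume $\sigma=1$. Put
$$M=N-L+1,\qquad \kappa=L/N,\qquad \tau=\kappa+N^{-1/2}.$$
Positive constants $c,K$ do not depend on $L$ or $N$. The symbols $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle$ refer to times $0,\dots,N$, with conjugation in the first argument. The norm $\|f\|_\infty$ is the supremum of the power series $f$ on the unit disk.

We write $V\prec b$, or $V=O_\prec(b)$, if for every $\theta>0$ we have $|V|\le N^\theta b$ with probability tending to one. This is required simultaneously for all $L_0\le L\le N^{1-\epsilon}$, where $L_0$ is a large constant, and for polynomially many deterministic choices of any other parameters.

By hypercontractivity, a Gaussian polynomial $V$ of bounded degree satisfies $V\prec(\mathbb E|V|^2)^{1/2}$. Suprema of polynomials in $z$ reduce to grids by Bernstein's inequality. In particular, $\|\xi\|_\infty\prec\sqrt N$ for $\xi\in\{u,\omega\}$ truncated at time $N$.

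### Step 1: coordinates

With $D=pG-q$, we have
$$e=p\omega+Du,\qquad \tilde y-\hat y=-(D/p)u. \tag{1}$$
Parametrize $(p,q)$ by $w=(p_i,D_i)_{i=1}^L$. We call the $p_i$ the $\omega$-coordinates and the $D_i$ the $u$-coordinates. Let $\Phi$ have rows $(\omega_{t-i},u_{t-i})_{i=1}^L$ for $L\le t\le N$.

Split the state into stable, marginal and explosive parts, indexed by $\bullet\in\{s,m,+\}$. Let $X_\bullet$ have rows $(x^\bullet_{t-L})^\top$. Let $E_\bullet$ have the row $C_\bullet A_\bullet^{L-i}$ in the $i$th $\omega$-coordinate and zero rows in the $u$-coordinates. On $[L,N]$,
$$e=\omega+\Phi w+\sum_\bullet X_\bullet\beta_\bullet,\qquad \beta_\bullet=(C_\bullet A_\bullet^L)^\top+E_\bullet^\top w. \tag{2}$$
Correspondingly, $D=D_h+D_s+D_m+D_+$, where
$$D_h=\sum_{i=1}^LD_iz^i,\qquad D_\bullet=z^{L+1}\beta_\bullet^\top(I-zA_\bullet)^{-1}B_\bullet .$$

### Step 2: the stable regressors

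Let $W$ be the controllability Gramian of the stable part, which is positive definite. Define
$$\Psi=\Phi+X_sE_s^\top,\qquad \Gamma=\Psi^\top\Psi/M,\qquad \Gamma_0=I+E_sWE_s^\top,$$
$$\Delta=\frac{\Phi^\top\Phi}M-I,\quad \gamma=\frac{\Phi^\top\omega}M,\quad Y=\frac{\Phi^\top X_s}M,\quad \eta=\frac{X_s^\top\omega}M,\quad \hat W=\frac{X_s^\top X_s}M .$$
Write $\gamma_u,\gamma_\omega$ for the two parts of $\gamma$. We also view them as polynomials in $z$.

**Lemma 1.**

*(a) $\|\Delta\|,\|Y\|,\|\Gamma-\Gamma_0\|\prec\sqrt\kappa$, and $\|\eta\|,\|\hat W-W\|\prec N^{-1/2}$.*

*(b) For a deterministic unit vector $a$,*
$$a^\top\gamma\prec N^{-1/2},\qquad a^\top(\Gamma^{-1}-\Gamma_0^{-1})\gamma\prec\sqrt{\kappa/N}.$$

*(c) Both $\|\gamma_u\|^2$ and $\|\gamma_\omega\|^2$ have mean $L/M$ and variance $O(L/N^2)$.*

*Proof.* For $\xi,\xi'\in\{u,\omega\}$, call the centered version of $M^{-1}\sum_t\xi_{t-j}\xi'_{t-j'}$ a *link* from lag $j$ to lag $j'$. An entry of $\Delta^k\gamma$ is a sum of chains of $k+1$ links ending at lag $0$.

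In each summand, record the two times $(t-j,t-j')$ of every link. They differ by at most $L$. Given the final lag, these times determine all summation indices.

Apply Wick's formula to a product of $2h$ links. No link is paired with itself, so a pairing arranges the links in $r\le h$ cycles. A cycle of $l$ links is described by one time and $l-1$ free differences. The pairing therefore contributes at most
$$KM^{-2h}N^rL^{2h-r}\le K\kappa^h .$$
In particular, $\mathbb E\operatorname{tr}\Delta^{2h}\le K_hL\kappa^h$ for every $h$, so $\|\Delta\|\prec\sqrt\kappa$. The entries of $Y$, $\eta$ and $\hat W-W$ have second moments $O(1/N)$. This proves (a).

Now take two chains ending at $0$, and fix the initial lag $i\ge1$ of the first. Its differences must sum to $i$. This sum is a homogeneous linear form in the free differences. Since $i\ne0$, the condition is either impossible or removes one free difference. The second-moment matrix of $\Delta^k\gamma$ thus has nonnegative entries and row sums at most $K\kappa^{k+1}/L$. Hence
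$$a^\top\Delta^k\gamma\prec\kappa^{k/2}N^{-1/2}.$$
The same count applies to a chain starting at lag $L+j$, with a loss polynomial in $j$. The decay of $A_s^{j-1}B_s$ absorbs this loss, giving $Y^\top\Delta^k\gamma\prec\kappa^{(k+1)/2}N^{-1/2}$.

Expand $\Gamma^{-1}$ in a Neumann series around $\Gamma_0$, using
$$\Gamma-\Gamma_0=\Delta+YE_s^\top+E_sY^\top+E_s(\hat W-W)E_s^\top$$
and $\Gamma_0^{-1}=I+E_sW'E_s^\top$ with $W'$ bounded. Every product in the expansion of $a^\top\Gamma^{-1}\gamma$ ends in $a^\top\Delta^k\gamma$, $E_s^\top\Delta^k\gamma$ or $Y^\top\Delta^k\gamma$. Bounding the other factors in norm shows that the term of order $j$ is $O_\prec(\kappa^{j/2}N^{-1/2})$. Since $\kappa\le N^{-\epsilon}$, the remainder is negligible after finitely many terms. This proves (b).

In (c), the mean is immediate. In the variance, pairings with two cycles force the two lags to agree and contribute $O(L/N^2)$. A single cycle contributes $O(L^2/N^3)$. ∎

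For $f=\sum_{i=1}^Lf_iz^i$, the times $t<L$ contribute $O_\prec(L\|f\|^2)$ to $\|fu\|_N^2$. Thus, uniformly in $f$,
$$\|fu\|_N^2=N\|f\|^2\big(1+O_\prec(\sqrt\kappa)\big). \tag{3}$$

### Step 3: the marginal modes

For $\zeta\in\mathcal Z$, put
$$v_\zeta=1-\bar\zeta z,\qquad \chi_{\zeta,k}=(Nv_\zeta)^{-k}u,\qquad \tilde\chi_{\zeta,k}=z^{L+1}\chi_{\zeta,k}.$$
By controllability, the columns of $X_m$ are fixed invertible combinations of the $N^k\tilde\chi_{\zeta,k}$ with $1\le k\le d_\zeta$. We may therefore write
$$D_m=z^{L+1}\sum_\zeta\sum_{k=1}^{d_\zeta}b_{\zeta,k}(Nv_\zeta)^{-k},\qquad b=\sum_{\zeta,k}|b_{\zeta,k}|,\qquad \|\beta_m\|\le Kb/N .$$

**Lemma 2.** *Let $1\le k\le2d$ and $\xi\in\{u,\omega\}$.*

*(a) Truncate $\chi_{\zeta,k}$ at any time in $[N/2,N]$. On the unit circle, the resulting polynomial is $O_\prec\big(N^{-1/2}/(N^{-1}+|z-\zeta|)\big)$. Its root mean square obeys the same bound up to a constant.*

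*(b) The Gram matrix of the truncated $\chi_{\zeta,k}$ and its inverse are $O_P(1)$, uniformly in the truncation time. Entries belonging to different poles are $O_\prec(1/N)$.*

*(c) Uniformly in $f$, both $\langle\chi_{\zeta,k},f\xi\rangle$ and $\langle\tilde\chi_{\zeta,k},f\xi\rangle$ are $O_\prec(\|f\|_\infty)$.*

*(d) For deterministic $h$ with $h_L=0$, the second moment of $\langle\tilde\chi_{\zeta,k},v_\zeta h\xi\rangle$ is at most $K\|h\|^2/N$. Uniformly over polynomials $f$ of degree at most $L$,*
$$\langle\tilde\chi_{\zeta,k},(f-f(\zeta))\xi\rangle\prec\sqrt\kappa\,\|f\|_\infty .$$

*Proof.* Each coefficient of $\chi_{\zeta,k}$ has variance $O(1/N)$. The truncated polynomial therefore has variance $O(N)$, and this also holds for $k=0$. Multiplying it by $v_\zeta$ gives the truncation of $N^{-1}\chi_{\zeta,k-1}$ and one boundary term, with total variance $O(1/N)$. This proves (a).

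The truncated polynomial thus has $L^1$ norm $O_\prec(N^{-1/2})$ on the circle. Parseval's identity gives (c) and the cross terms in (b).

By Donsker's theorem, the processes $\sqrt N\zeta^t(\chi_{\zeta,k})_t$ converge jointly in $k$ to the $(k-1)$-fold integrals of a real or complex Brownian motion. These integrals are almost surely linearly independent on $[0,1/2]$, because Brownian paths are not differentiable. Gram matrices increase with the truncation time, so (b) follows.

For (d), summation by parts gives
$$\langle\tilde\chi_{\zeta,k},v_\zeta h\xi\rangle=\overline{(\tilde\chi_{\zeta,k})_N}\,(h\xi)_N-\frac{\bar\zeta}N\sum_{t=L}^{N-1}\overline{(\chi_{\zeta,k-1})_{t-L}}\,(h\xi)_t .$$
Cauchy–Schwarz bounds the boundary term, and also the sum if $k\ge2$. If $k=1$, the last term is a Gaussian quadratic form with squared Frobenius norm $O(\|h\|^2/N)$. It is centered because $h_L=0$.

In particular, the expression is $O_\prec(\sqrt\kappa)$ for the kernels $\sum_{i<L}(\bar z_1z)^i$, uniformly in $|z_1|=1$. The polynomial $h=(f-f(\zeta))/v_\zeta$ is the integral of these kernels against $h(z_1)$. By Bernstein's inequality, its $L^1$ norm on the circle is at most $K\|f\|_\infty\log L$. This proves (d). ∎

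### Step 4: the limiting filter

In Steps 4–7, assume $\rho(A)=1$. Let $w_0$ minimize
$$\|w\|^2+\beta_s^\top W\beta_s\qquad\text{subject to }\beta_m=0 .$$
Let $m_L$ be the minimum, and let $p_0(z)$ and $\beta_s^0$ correspond to $w_0$. The $u$-coordinates of $w_0$ vanish. By optimality,
$$\nu_0:=-w_0-E_sW\beta_s^0\in\operatorname{range}E_m .$$

Let $k_j$ be the polynomial of degree less than $j$ with $\int_0^1k_jf=f(0)$ whenever $\deg f<j$. Its degree is exactly $j-1$, since Legendre polynomials do not vanish at endpoints.

**Lemma 3.** *We have $\sigma_{\min}(E_m)\ge c\sqrt L$, $m_L\asymp1/L$, $\|\beta_s^0\|\le K/L$ and $\|w_0\|_{\ell^1}\le K$. The $\omega$-coordinates of $\nu_0$ are*
$$L^{-1}\sum_\zeta\bar\zeta^{\,i}k_{\zeta,L}(i/L),\qquad \deg k_{\zeta,L}<d_\zeta,\quad k_{\zeta,L}\to k_{d_\zeta}. \tag{4}$$
*There is $c_0>0$ such that, for $|z|\le1+c_0/L$ and $\zeta$ the nearest point of $\mathcal Z$,*
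$$|p_0(z)|\asymp\min(1,L|v_\zeta|)^{d_\zeta}. \tag{5}$$
*For $L|v_\zeta|\le1$, we have $p_0=\alpha_\zeta(Lv_\zeta)^{d_\zeta}(1+O(L|v_\zeta|))$ with $|\alpha_\zeta|\asymp1$.*

*Proof.* By observability, the columns of $E_m$ are fixed invertible combinations of the sequences $\bar\zeta^{L-i}(L-i)^j$ with $j<d_\zeta$. After normalization by $L^{j+1/2}$, their Gram matrix converges to a positive definite block diagonal matrix. This bounds $\sigma_{\min}(E_m)$.

The constraint $\beta_m=0$ says that $p$ vanishes to order $d_\zeta$ at each $\zeta$. Equivalently, $\sum_{i=1}^Lp_i\zeta^if(i/L)=-f(0)$ for $\deg f<d_\zeta$. If $w_*$ is the minimum-norm solution, then $-w_*$ has the form (4). Hence $\|w_*\|^2\asymp1/L$ and $\beta_s(w_*)=O(1/L)$.

Since $w_0-w_*\perp w_*$, optimality gives
$$\|w_0-w_*\|^2+(\beta_s^0)^\top W\beta_s^0\le K/L^2 .$$
Thus $\|\nu_0+w_*\|\le K/L$, which proves (4). The columns of $E_s$ have bounded $\ell^1$ norms, so the other norm bounds follow.

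Abel summation now gives $|p_0(z)-1|\le K/(1+L\operatorname{dist}(z,\mathcal Z))$ for $|z|\le1+1/L$. Moreover, locally uniformly in $s\in\mathbb C$,
$$p_0(\zeta e^{-s/L})\to P(s)=1-\int_0^1k_{d_\zeta}(t)e^{-st}\,dt .$$
It remains to show that $P(s)/s^{d_\zeta}$ has no zero with $\operatorname{Re}s\ge0$.

Let $s_0$ be a zero, and solve $h'=s_0h-k_{d_\zeta}$ with $h(0)=1$. Then $h(1)=0$, and $\int_0^1h(t)e^{-st}dt=P(s)/(s-s_0)$ vanishes to order $d_\zeta$ at $0$. So $h$ is orthogonal to $k_{d_\zeta}$, and
$$-1=\int_0^1(|h|^2)'=2\operatorname{Re}s_0\int_0^1|h|^2 .$$
Hence $\operatorname{Re}s_0<0$. ∎

### Step 5: the least-squares solution

From now on $w$ is the fitted parameter. Put $\delta=w-w_0$ and
$$\nu=\frac{E_mX_m^\top e}M,\qquad Z_\zeta=\frac1M\sum_{t=L}^N(p_0\omega)_t\sum_{i=1}^L\zeta^iu_{t-i}.$$
We write $\|\delta\|_\infty=\|p-p_0\|_\infty+\|D_h\|_\infty$.

**Lemma 4.** *We have*
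$$b\prec1,\qquad \|\nu-\nu_0\|+\|\beta_s-\beta_s^0\|\prec N^{-1/2},\qquad \|\delta\|_\infty\prec\sqrt\kappa,\qquad \|\delta+\gamma\|\prec\tau .$$
*Also $p(\zeta)\prec1/N$ and $D_h(\zeta)=-Z_\zeta+O_\prec(\tau)$ for $\zeta\in\mathcal Z$.*

*Proof.* Lemma 2(c) gives $\|\Psi^\top\tilde\chi_{\zeta,k}\|\prec\sqrt L$. The ranges of $\Psi$ and $X_m$ are therefore asymptotically orthogonal, and the regression has full rank.

Let $e^0=p_0\omega+X_s\beta_s^0$, so that $e=e^0+\Psi\delta+X_m\beta_m$. The normal equations are
$$\delta=-\Gamma^{-1}(g+r+\nu-\nu_0),\qquad g=\frac{\Psi^\top e^0}M+\nu_0,\qquad r=\frac{\Psi^\top X_m\beta_m}M . \tag{6}$$
Here $\|r\|\prec b\sqrt{\kappa/N}$, and
$$g-\gamma=\Delta w_0+Y\beta_s^0+E_s\big(\eta+Y^\top w_0+(\hat W-W)\beta_s^0\big) \tag{7}$$
has norm $O_\prec(N^{-1/2})$.

Let $U$ be an orthonormal basis of $\operatorname{range}E_m$. Since $E_m^\top\delta=\beta_m$, we have $\|U^\top\delta\|\le Kb/(N\sqrt L)$. Multiply (6) by $U^\top$. The matrix $U^\top\Gamma^{-1}U$ has a bounded inverse, so Lemma 1 gives
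$$\|\nu-\nu_0\|\prec N^{-1/2}(1+b\sqrt\kappa).$$
By (6), the same bound holds for $a^\top\delta$ for any deterministic unit vector $a$. Thus $\|\delta\|_\infty\prec\sqrt\kappa+b\kappa$.

For $k\le d_\zeta$,
$$|\langle\tilde\chi_{\zeta,k},e\rangle|\le K\|X_m^\top e\|/N\le K\|\nu\|/\sqrt L . \tag{8}$$
Pair $X_m\beta_m=e-e^0-\Psi\delta$ with these modes. Lemma 2(b,c) yields $b\prec1+\kappa b$, so $b\prec1$. The displayed bounds of the lemma now follow from (6) and Lemma 1. Also $|p(\zeta)|\le\sqrt L\|U^\top\delta\|\prec1/N$.

Finally, take $a=(\zeta^i/\sqrt L)_i$ in the $u$-coordinates. Then $\Gamma_0a=a$ and $a^\top(\nu-\nu_0)=0$, so
$$D_h(\zeta)=-\sqrt L\,a^\top g+O_\prec(\kappa)=-Z_\zeta-\sqrt L\,a^\top Y\beta_s^0+O_\prec(\kappa).$$
The term involving $Y$ is $O_\prec(N^{-1/2})$. ∎

### Step 6: the error at a pole

Define
$$f_\zeta=D_h(\zeta)+D_s(\zeta),\qquad F_\zeta=|f_\zeta|+\sum_k|b_{\zeta,k}| .$$
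Since $\sqrt\kappa+L^{-d}\ge N^{-d/(2d+1)}$, we have
$$\tau\le N^{-c}(\sqrt\kappa+L^{-d}). \tag{9}$$

**Lemma 5.** *For every $\zeta\in\mathcal Z$, $F_\zeta\lesssim_P\sqrt\kappa+1/L$. If $d_\zeta=d$, then $F_\zeta\gtrsim_P\sqrt\kappa+L^{-d}$.*

*Proof.* We have $\mathbb E|Z_\zeta|^2\le K\kappa$. Given $u$, the variable $Z_\zeta$ is Gaussian.

For $L\le t\le N-L$, the coefficients of $\omega_t$ in $MZ_\zeta$ form a stationary $2L$-dependent Gaussian sequence. Its variance is $\|p_0\sum_{i=1}^L(\zeta z)^i\|^2$, which has order $L$ by (5). By Chebyshev's inequality, the conditional variance of $Z_\zeta$ is at least $c\kappa$ except with probability $O(\kappa)$. Hence, for every deterministic $c_*\in\mathbb C$ and $s>0$,
$$\Pr\big(|Z_\zeta-c_*|\le s\sqrt\kappa\big)\le K(s+\kappa). \tag{10}$$
By Lemmas 3 and 4, there is a deterministic $c_\zeta=O(1/L)$ with
$$f_\zeta=c_\zeta-Z_\zeta+O_\prec(\tau). \tag{11}$$

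Next pair $e=p\omega+D_hu+D_su+X_m\beta_m$ with $\tilde\chi=\tilde\chi_{\zeta,k}$, where $k\le d_\zeta$. Each $\langle\tilde\chi,z^j\xi\rangle$ is $O_P(1)$, being a quadratic form with entries $O(1/N)$. We estimate the terms separately.

- By (5) and Lemma 2(a), the second moment of $\langle\tilde\chi,p_0\omega\rangle$ is at most $KN^{-1}\int\min(L^2,|z-\zeta|^{-2})\,|dz|\le K\kappa$.
- By Lemmas 2(d) and 4, $\langle\tilde\chi,(p-p_0)\omega\rangle\prec\kappa$ and $\langle\tilde\chi,D_hu\rangle=O_P(\sqrt\kappa)+O_\prec(\tau)$.
- Write $(I-zA_s)^{-1}B_s$ as its value at $\zeta$ plus $v_\zeta$ times a fixed stable filter. Lemma 2(d) gives $\langle\tilde\chi,D_su\rangle=O_P(|D_s(\zeta)|+N^{-1/2})$.

Together these estimates give
$$\langle\tilde\chi,e\rangle=\langle\tilde\chi,X_m\beta_m\rangle+O_P(|f_\zeta|+\sqrt\kappa)+O_\prec(\tau). \tag{12}$$
By (8), the left side is $O_P(1/L)$. Lemma 2(b), (9) and (11) prove the upper bound.

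For the lower bound, let $d_\zeta=d$ and recall that
$$\nu_i=\frac1M\sum_te_t\,C_mA_m^{L-i}x^m_{t-L}.$$
As a function of $j$, the quantity $C_mA_m^jx_t^m$ is a combination of the sequences $j^l\bar\zeta^j$. The coefficient of $j^{d-1}\bar\zeta^j$ is a fixed nonzero multiple of $(zv_\zeta^{-1}u)_t$. The corresponding coefficient of $\nu$ therefore has modulus comparable to $|\langle\tilde\chi_{\zeta,1},e\rangle|$.

On the other hand, $\|\nu-\nu_0\|=o_P(L^{-1/2})$ and $\deg k_d=d-1$. By (4), that coefficient has order $L^{-d}$. Using (12) and the cross-term bound in Lemma 2(b), we obtain
$$L^{-d}\le O_P(F_\zeta+\sqrt\kappa)+O_\prec(\tau).$$
Along subsequences with $L^d\sqrt\kappa\to0$, this and (9) give $F_\zeta\gtrsim_PL^{-d}$. Along subsequences with $L^d\sqrt\kappa\ge c$, (9)–(11) give $F_\zeta\gtrsim_P\sqrt\kappa$. Every subsequence has a further subsequence of one of these types. ∎

### Step 7: the rollout, and part (b)

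We first compare $p$ with $p_0$. Near $\zeta$ we have $p=(D+q)/G$, and $1/G$ vanishes to order $d_\zeta$. Only the pole of $D_m$ at $\zeta$ contributes to Taylor coefficients of lower order. For $j<d_\zeta$, the coefficient of $v_\zeta^j$ in $p$ is therefore bounded by
$$K\sum_{k\ge d_\zeta-j}|b_{\zeta,k}|N^{-k}L^{j-d_\zeta+k}\le KbN^{j-d_\zeta}.$$
For $|v_\zeta|\le1/L$, the Taylor remainder of $p-p_0$ is at most $K\|\delta\|_\infty(L|v_\zeta|)^{d_\zeta}$.

Let $\Omega$ be the disk $|z|\le1+c_0/L$ with the small disks $|v_\zeta|<1/N$ removed. By (5) and Lemmas 4 and 5,
$$\sup_\Omega|p/p_0-1|\le K(\|\delta\|_\infty+b/L)=o_P(1). \tag{13}$$
Thus $D/p$ is analytic on $\Omega$ with probability tending to one. Cauchy's formula gives
$$\frac Dp=-\gamma_u+R+\sum_\zeta\sum_{k\ge1}h_{\zeta,k}(Nv_\zeta)^{-k}. \tag{14}$$
Here $R$ is the Cauchy integral of $D/p+\gamma_u$ over the outer circle. The $h_{\zeta,k}$ are Laurent coefficients on the small circles.

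*The outer circle.* There $|p|\ge c$ and $|D_m|\le Kb\kappa$, and
$$\frac Dp+\gamma_u=(D_h+\gamma_u)+\frac{D_h(1-p)+D_s+D_m}{p}.$$
We have $\|D_h\|_\infty\prec\sqrt\kappa$ and $\|p-1\|\prec L^{-1/2}+\sqrt\kappa$. The $L^2$ norm of this function on the outer circle is therefore $O_\prec(\tau+1/L)$. Consequently,
$$\|R\|\prec\tau+1/L,\qquad \|R\|_{\ell^1}\prec\sqrt L(\tau+1/L),\qquad \|Ru\|_N\prec\sqrt{L\kappa}+\tau/\kappa . \tag{15}$$

*The small circles.* On $|v_\zeta|=1/N$, Lemma 3 and (13) give
$$\frac Dp=\frac{\kappa^{-d_\zeta}}{\alpha_\zeta}(Nv_\zeta)^{-d_\zeta}\Big(f_\zeta+\zeta^{L+1}\sum_kb_{\zeta,k}(Nv_\zeta)^{-k}+o_P(F_\zeta)+O_\prec(\kappa)\Big). \tag{16}$$
The error bound passes to all Laurent coefficients, uniformly in $k$.

On times $0,\dots,N$, multiplication by $(Nv_\zeta)^{-k}$ has norm at most $N^{-k}\binom{N+k}k$. These numbers sum to $(1-1/N)^{-N-1}\le8$, so
$$\sum_{k\ge1}\|\chi_{\zeta,k}\|_N=O_P(1). \tag{17}$$

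*Combining the pieces.* Put $F=\sum_{d_\zeta=d}F_\zeta$ and
$$T=\kappa^{-d}\sum_{d_\zeta=d}\alpha_\zeta^{-1}\Big(f_\zeta\chi_{\zeta,d}+\zeta^{L+1}\sum_{k=1}^db_{\zeta,k}\chi_{\zeta,d+k}\Big).$$
Lemma 2(b) gives $\|T\|_N\asymp_P\kappa^{-d}F$. Poles of lower multiplicity contribute $O_\prec(\kappa^{1-d})$ to the rollout error. By (1) and (14)–(17),
$$\|\tilde y-\hat y-\gamma_uu+T\|_N\le o_P(\|T\|_N)+O_\prec\big(\sqrt{L\kappa}+\kappa^{-d}\tau\big).$$
By (9) and Lemma 5, the right side is $o_P(\sqrt L+\|T\|_N)$.

Lemma 1(c) and (3) give $\|\gamma_uu\|_N^2=(1+o_P(1))L$. Lemma 2(b,c) gives $\langle T,\gamma_uu\rangle\prec\sqrt\kappa\|T\|_N$. Hence
$$N\operatorname{MSE}(L)=(1+o_P(1))\big(L+\|T\|_N^2\big),\qquad \|T\|_N\asymp_P(N/L)^dF . \tag{18}$$
Inserting Lemma 5 proves part (b).

### Step 8: part (a)

Let $\rho(A)<1$ and define $w_0$ as before, now without a constraint. Then
$$\beta_s^0=(I+E_s^\top E_sW)^{-1}(CA^L)^\top,\qquad w_0=-E_sW\beta_s^0 .$$
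By observability, $\|\beta_s^0\|\asymp\|CA^L\|\asymp\|A^L\|$.

Equations (6) and (7) hold with $r=\nu=\nu_0=0$. Lemma 1(b) gives $\|p-1\|_\infty=o_P(1)$.

The columns of $\Delta$ and $Y$ have mean squared norm $O(\kappa)$, and $\|w_0\|_{\ell^1}\to0$. So $\|g-\gamma\|=o_P(\sqrt\kappa)$. Since $E_s^\top\gamma=O_P(N^{-1/2})$, it follows that
$$\delta=-\gamma+o_P(\sqrt\kappa),\qquad \beta_s=\beta_s^0+o_P(\sqrt\kappa).$$
Now (1), (3) and Lemma 1 give
$$\operatorname{MSE}(L)=(1+o_P(1))\big(\kappa+(\beta_s^0)^\top W\beta_s^0\big).$$

### Step 9: part (c)

Let $\lambda$ be an eigenvalue with $|\lambda|=\rho=\rho(A)>1$, and put $z_0=1/\lambda$. We bound
$$\ell(w)=\sum_{t<N}(Du)_tz_0^t$$
from above in terms of the rollout error, and from below by anti-concentration.

*The regressors.* Extend $u$ to an infinite Gaussian sequence and put $x_*=\sum_{j\ge0}A_+^{-j-1}B_+u_j$. By controllability, $x_*$ has a density and is almost surely cyclic for $A_+$. Up to an exponentially small error,
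$$A_+^{L-N}x^+_{t-L}=A_+^{t-N}x_* .$$
These normalized explosive columns have $\ell^1$ norms $O_P(1)$, and their Gram matrix has a positive definite limit.

Adjoin the columns $\Phi/\sqrt M$, $X_s/\sqrt M$ and $\tilde\chi_{\zeta,k}$ with $k\le d_\zeta$. Their entries are $O_\prec(N^{-1/2})$. By Lemmas 1 and 2, the full Gram matrix is block diagonal up to $o_P(1)$ in norm, and its inverse is $O_P(1)$. This remains true after deleting the last row, and that row has norm $O_P(1)$.

*Upper bound.* The choice $p=\det(I-zA)$, $q=pG$ has residual norm $O_P(\sqrt N)$. By (2), the fitted parameters therefore satisfy
$$\|w\|=O_P(1),\qquad \|\beta_+^\top A_+^{N-L}\|=O_P(\sqrt N).$$
Applied to a $\lambda$-eigenvector $a$, this row vector gives $\lambda^Np(z_0)C_+a$. Observability ensures $C_+a\ne0$, so $p(z_0)=O_P(\sqrt N\rho^{-N})$.

By (1),
$$\ell(w)=-\sum_{t<N}(\tilde y-\hat y)_tz_0^t\Big(p(z_0)-\sum_{i\ge N-t}p_iz_0^i\Big).$$
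It follows that
$$|\ell(w)|\lesssim_P\sqrt N\rho^{-N}\|\tilde y-\hat y\|_N . \tag{19}$$

*Lower bound.* Let $X$ and $E$ collect all three state blocks. Let $\psi_t^\top$ be the rows of $\Phi+XE^\top$, and put $Q=(\sum_{t=L}^{N-1}\psi_t\psi_t^\top)^{-1}$. Write $\ell'$ for the linear part of the affine function $\ell$.

The variable $\omega_N$ occurs only in the last regression target. Hence $\ell(w)$ is affine in $\omega_N$, with slope
$$-\frac{\ell'(Q\psi_N)}{1+\psi_N^\top Q\psi_N}.$$
The denominator is $O_P(1)$ by the Gram bound. Neither $Q$ nor $\ell'$ depends on $u_{N-1}$. The numerator is thus affine in $u_{N-1}$, with slope $\ell'(Qa_1)$, where $a_1$ is the first $u$-coordinate vector.

Using the rows $t<N$, put $\|h\|_*^2=\|h\|^2+\|XE^\top h\|^2/M$. Then $h^\top Q^{-1}h/M=(1+o_P(1))\|h\|_*^2$, uniformly in $h$. Since $E^\top a_1=0$, it follows that $\|MQa_1-a_1\|_*=o_P(1)$.

Each normalized state column, evaluated as a power series at $z_0$, is $O_P(N^{-1/2})$. Therefore $|\ell'(h)|\le O_P(1)\|h\|_*$, and
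$$M\ell'(Qa_1)=z_0u(z_0)+o_P(1).$$
The limit is almost surely nonzero. Gaussian anti-concentration, first in $u_{N-1}$ and then in $\omega_N$, gives $|\ell(w)|\gtrsim_P1/N$. With (19), this proves part (c). ∎

## Proof of Theorem 2

All estimates in this proof are uniform over $L\in\mathcal L$.

On this grid, $\tau\le2N^{-\epsilon/2}\sqrt\kappa$. The grid has $O(\log N)$ points, so (10), (11) and a union bound give $\sqrt\kappa\prec F$. Since $b\prec1$ and $L\ge N^\epsilon$, (13) is uniform. Lemma 1(c) and hypercontractivity give uniform concentration of $\|\gamma_u\|^2$ and $\|\gamma_\omega\|^2$. The random constants in Lemma 2(b) and (17) do not depend on $L$. Therefore (18) holds uniformly, and $\kappa^{-1/2}\prec\|T\|_N$.

**Part (a).** We pair the noise with the three parts of the rollout error in (14). First,
$$\langle\omega,\gamma_uu\rangle=M\|\gamma_u\|^2+O_\prec(L\sqrt\kappa)=(1+o_P(1))L .$$
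Second, $\langle\omega,z^ju\rangle\prec\sqrt N$ for all $j$, so (15) gives
$$\langle\omega,Ru\rangle\prec L\sqrt\kappa+\sqrt L+\kappa^{-1/2}.$$
Third, (17) and the independence of $\omega$ and $u$ give $\sum_{k\ge1}|\langle\omega,\chi_{\zeta,k}\rangle|=O_P(1)$. By (16), the pole terms contribute $O_\prec(\|T\|_N)$.

Since $L\ge N^\epsilon$, the last two contributions are $o_P(L+\|T\|_N^2)$. Hence
$$\|\tilde y-y\|_N^2=\|\omega\|_N^2-2L+(1+o_P(1))N\operatorname{MSE}(L).$$
Multiply by $1+2L/N$. Using $\|\omega\|_N^2/N\to1$ and (18), we obtain
$$S(L)=\|\omega\|_N^2+(1+o_P(1))N\operatorname{MSE}(L).$$
The first term does not depend on $L$, which proves the ratio statement. The grid contains a depth of order $N^{1-1/(2d)}$, so Theorem 1(b) gives the rate.

**Part (b).** On $[L,N]$, orthogonality of the least-squares residual gives
$$\|e\|^2=\|e^0\|^2-\|\Psi\delta+X_m\beta_m\|^2 .$$
By Lemmas 1 and 4, the subtracted term is $(2+o_P(1))L$.

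Put $s_N^2=\|\omega\|_N^2/(N+1)$. The average of $\omega_t^2$ over $[L,N]$ is $s_N^2+O_\prec(\sqrt L/N)$. Also $\gamma^\top w_0+\eta^\top\beta_s^0\prec(NL)^{-1/2}$. Therefore
$$\|e^0\|^2/M=s_N^2+m_L+o_P(m_L+\kappa).$$
Since $s_N^2\to1$ in probability,
$$\operatorname{AIC}(L)=\log s_N^2+(1+o_P(1))(m_L+2\kappa).$$

Because $m_L\asymp1/L$, the minimizer lies in $[c\sqrt N,K\sqrt N]$ with probability tending to one. This interval contains a bounded number of grid points. At each of them, Theorem 1(b) gives an error of order $N^{d-3/2}$. ∎
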